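\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{LA}{Lemma}
\renewcommand{\theLA}{A.\arabic{LA}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathfrak{B}}

\begin{document}

\title[Optimal dividends under a solvency constraint]
{A short proof of the Liang--Yao theorem on optimal dividends
with costly reinsurance and a solvency constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a diffusion reserve and a positive safety loading buys
proportional reinsurance at a strictly higher loading. It maximizes expected
discounted dividends, but may pay them only above a level from which the
probability of bankruptcy within time $T$ is at most $\varepsilon$. Liang and
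Yao determined the value function, the optimal retention and the optimal dividend
level. We give a short self-contained proof of their theorem. One first-order
differential equation solves the HJB equation in both parameter regimes. By
Siegmund duality, which we prove in the form needed, the probability of
bankruptcy as a function of the dividend level is the tail of a single random
variable. Its continuity, strict monotonicity and decay then follow together,
without partial differential equations or comparison theorems.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns an insurance company that chooses how much of its risk to
reinsure and when to pay dividends. Reinsurance is proportional and is priced
above the company's own premium. The shareholders want the largest expected
present value of dividends, while the policy holders want bankruptcy to be
unlikely during the term of their contracts.

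Without the second requirement the problem is classical. See Shreve, Lehoczky
and Gaver \cite{SLG} (1984) for dividends alone, H{\o}jgaard and Taksar
\cite{HT} (1999) for cheap reinsurance, and Taksar and Zhou \cite{TZ} (1998) for
the dynamics used here. A solvency constraint was introduced by Paulsen
\cite{Pau} (2003), and studied further by He, Hou and Liang \cite{HHL} (2008)
and by Bai, Hunting and Paulsen \cite{BHP} (2012). Liang and Yao \cite{LY} (2010)
treated costly reinsurance. Their main result, \cite[Theorem 3.1]{LY}, says that
the company should keep the unconstrained dividend level $b_0$ if this is safe
enough. Otherwise it should raise the level $b$ until the probability of
bankruptcy $p(b)$ equals the permitted risk $\varepsilon$.

Most of the proof in \cite{LY} is spent on three properties of $p$, each with
its own argument. Decay at infinity comes from a change of measure and
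martingale inequalities. Strict monotonicity comes from comparison theorems,
a lower bound found by a time change, and a series for Brownian exit
probabilities. Continuity comes from energy estimates for a parabolic boundary
value problem. The solution of the HJB equation is stated in two parameter
regimes, with a reference to \cite{TZ} for the method. The companion paper
\cite{LY2} follows the same plan for a related model, and we know of no other
proof of the theorem.

Our proof has three steps.
\begin{enumerate}
\item The ratio of the value function to its derivative solves one autonomous
first-order equation. This gives the solution of the HJB equation without
separating cases, and a retention function that does not depend on $b$.
\item One application of It\^o's formula gives the loss of any policy as a sum
of two nonnegative terms. This proves optimality and uniqueness together.
\item There are an increasing homeomorphism $\ell$ and a Brownian motion $Y$
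with bounded drift, \emph{both independent of $b$}, such that
\[
p(b)=\PP\Big[\max_{t\le T}|Y_t|\ge \ell(b)\Big].
\]
The three properties of $p$ now say only that the maximum is finite, charges
every interval of $(0,\infty)$ and has no atoms. It inherits these properties
from Brownian motion.
\end{enumerate}

The third step is the main simplification. The identity behind it is a case of
the duality between absorption and reflection due to Siegmund \cite{Sie} (1976).
For diffusions see Cox and R\"osler \cite{CR} (1984), Jansons \cite{Jan} (1996)
and Assiotis, O'Connell and Warren \cite[Lemma 2.2]{AOW} (2016). We prove the
case we need by differentiating one product, a form of the known relation between
the eigenfunctions for opposite drifts (see, e.g., \cite{CCS}). The other
ingredients also have precedents. The map $\ell$ is Lamperti's transformation.
The form $h(x)/h'(b)$ of the value of a barrier policy is classical \cite{SLG}.
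The ratio in the first step is a Riccati substitution, which Boonen, Dela Vega
and Garces \cite{BDG} (2026) also use in a dividend and reinsurance problem.
The second step is the usual verification argument, as in \cite{Pau,LY}, with
its case of equality kept. What we contribute is the use of the duality for the
solvency constraint and the short proof that results.

Section 2 describes the model and the textbook facts we use, and Section 3
states the theorem. Section 4 deduces the properties of $p$ from the duality
lemma. The theorem is proved in Section 5 and the lemma in Section 6. The
appendix solves the HJB equation and recovers the explicit formulas of \cite{LY}.

\section{Mathematical model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the
usual conditions. Fix a volatility $\sigma>0$, a discount rate $c>0$ and safety
loadings $\lambda>\mu>0$ of the reinsurer and the insurer. The transaction cost
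is $\delta=\lambda-\mu>0$.

A policy $\pi=(a,L)$ consists of a progressively measurable retention
$a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process
$L$ with $L_{0-}=0$. For an initial reserve $x\ge0$, the reserve satisfies
\begin{equation}\label{model}
dR_t=(\lambda a_t-\delta)\,dt+\sigma a_t\,dW_t-dL_t,\qquad R_{0-}=x.
\end{equation}
Bankruptcy occurs at $\tau=\tau_x^\pi=\inf\{t\ge0:R_t=0\}$, and all processes
are stopped then. No payment may exceed the reserve, so $R\ge0$. Two policies
are identified if almost surely, up to bankruptcy, they have the same $L$ and
the same $a_t$ for almost every $t$.

For $b\ge0$ let $\Pi_b$ be the set of policies with
$\int_{[0,\tau]}I_{\{R_t<b\}}\,dL_t=0$. These sets decrease in $b$, and $\Pi_0$
contains all policies. Put
\[
J(x,\pi)=\EE\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad
V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi).
\]
Fix a horizon $T>0$ and a risk level $\varepsilon\in(0,1)$. The solvency set
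$\BB$ consists of the levels $b$ for which some policy $\pi_b\in\Pi_b$, specified
for each initial reserve, satisfies
\[
J(\cdot,\pi_b)=V(\cdot,b)\qquad\text{and}\qquad
\PP[\tau_b^{\pi_b}\le T]\le\varepsilon.
\]
The problem of \cite{LY} is to find
\begin{equation}\label{problem}
V(x)=\sup_{b\in\BB}V(x,b)
\end{equation}
and a policy that attains it.

We use three standard results of stochastic calculus.
\begin{itemize}
\item[(F1)] It\^o's formula holds for a real semimartingale and a $C^1$ function
$\varphi$ with locally Lipschitz derivative, with any Borel version of
$\varphi''$ \cite[Section IV.7]{Pro}.
\item[(F2)] A one-dimensional SDE with bounded Lipschitz coefficients, reflected
at the end of a half-line, has a strong solution. The solution is pathwise
unique up to any stopping time, and hence strong Markov \cite{LS}.
\item[(F3)] For bounded Borel $\nu$, the equation $dY_t=\nu(Y_t)\,dt+dB_t$,
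$Y_0=0$, with $B$ a Brownian motion, has a weak solution on $[0,\infty)$ whose
law on each $C[0,T]$ is equivalent to Wiener measure. This is Girsanov's theorem
\cite[Sections 3.5 and 5.3.B]{KS}.
\end{itemize}

\section{Main results}

For $\rho\ge0$ let
\begin{equation}\label{K}
K(\rho)=\max_{0<a\le1}\frac{2(\lambda a-\delta-c\rho)}{\sigma^2a^2},
\end{equation}
and let $r$ be the solution on $[0,\infty)$ of
\begin{equation}\label{ode}
r'=1+rK(r),\qquad r(0)=0.
\end{equation}
Define $b_0$ by $r(b_0)=\mu/c$, and set
\begin{gather}
A(x)=\min\Big\{1,\frac{2(\delta+cr(x))}{\lambda}\Big\},\qquad
h(x)=r(x)\,e^{-\int_0^xK(r(y))\,dy},\label{Ah}\\
g(x,b)=\frac{h(x\wedge b)}{h'(b)}+(x-b)^+,\qquad f(x)=g(x,b_0).\label{g}
\end{gather}
Lemma \ref{hjb} shows that these objects are well defined and that $A$ is
Lipschitz. Lemma \ref{explicit} shows that, for $b\ge b_0$, the functions $f$,
$g$ and $A$ are the explicit functions $f$, $g$ and $A_b^*$ of \cite{LY}.

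For $b>0$ the barrier policy $\pi_b^*=(A(R),L)$ is defined, up to bankruptcy, by
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&dR_t=(\lambda A(R_t)-\delta)\,dt+\sigma A(R_t)\,dW_t-dL_t,\qquad R_{0-}=x,\\
&0\le R_t\le b,\qquad \int_{[0,\tau]}I_{\{R_t<b\}}\,dL_t=0.
\end{aligned}\right.
\end{equation}
By the second line a jump of $R$ must end at $b$, and so must start above $b$.
Hence $L_0=(x-b)^+$ and $L$ is continuous afterwards. By (F2), with $A$ extended
by $A(0)$ to the negative axis, \eqref{sde} has exactly one solution. We write
\[
p(b)=\PP[\tau_b^{\pi_b^*}\le T].
\]
As in \cite{LY}, the solvency under $\pi_b^*$ is $1-p(b)$; it is measured from
the dividend level.

\begin{theorem}[Liang and Yao \cite{LY}]\label{main}
Let $\lambda>\mu>0$, $\sigma,c,T>0$ and $\varepsilon\in(0,1)$.

\noindent{\rm(i)} If $p(b_0)\le\varepsilon$, then for all $x\ge0$
\[
V(x)=V(x,b_0)=V(x,0)=J(x,\pi_{b_0}^*)=f(x).
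\]
The optimal dividend level is $b_0$, the policy $\pi_{b_0}^*$ determined by
\eqref{sde} is the unique optimal policy, and the solvency is at least
$1-\varepsilon$.

\noindent{\rm(ii)} If $p(b_0)>\varepsilon$, there is exactly one $b^*>b_0$ with
$p(b^*)=\varepsilon$. We have $\BB=[b^*,\infty)$ and, for all $x\ge0$,
\[
V(x)=V(x,b^*)=J(x,\pi_{b^*}^*)=g(x,b^*).
\]
The optimal dividend level is $b^*$, the policy $\pi_{b^*}^*$ determined by
\eqref{sde} is the unique optimal policy in $\Pi_{b^*}$, and the solvency is
$1-\varepsilon$.

\noindent{\rm(iii)} In case {\rm(ii)}, $g(x,b^*)/g(x,b_0)\le1$ for all $x>0$.
\end{theorem}

In economic terms, the constraint never changes the reinsurance bought at a
given reserve. When it binds, the company meets it by postponing dividends just
enough, at a cost of $f(x)-g(x,b^*)$ to the shareholders.

\begin{remark}
The level $b_0$ is the one fixed by the condition $f''(b_0)=0$ in the HJB system
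of \cite[Lemma A.1]{LY}. The closed expression for $b_0$ printed in that lemma
is negative and has to be corrected. Lemma \ref{explicit} gives the value in
each regime.
\end{remark}

\section{Properties of the probability of bankruptcy}

By Lemma \ref{hjb}(i), $A$ is Lipschitz and piecewise $C^1$, and
$0<A(0)\le A\le1$. Therefore
\[
\ell(x)=\int_0^x\frac{dy}{\sigma A(y)}
\]
is an increasing homeomorphism of $[0,\infty)$, and the formula
\begin{equation}\label{beta}
\beta(\ell(x))=\frac{\lambda A(x)-\delta}{\sigma A(x)}-\frac{\sigma}{2}A'(x-),
\qquad x>0,
\end{equation}
defines a bounded, piecewise continuous function $\beta$. Extend $\beta$ to an
odd function on $\mathbb{R}$. Let $Y$ be the solution given by (F3) of
\begin{equation}\label{dual}
dY_t=-\beta(Y_t)\,dt+dB_t,\qquad Y_0=0,
\end{equation}
and put $M=\max_{t\le T}|Y_t|$. None of these objects depends on $b$. The next
lemma is proved in Section 6.

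\begin{lemma}\label{duality}
For every $b>0$, the time of bankruptcy $\tau_b^{\pi_b^*}$ has the same law as
$\inf\{t\ge0:|Y_t|=\ell(b)\}$. In particular,
\begin{equation}\label{tail}
p(b)=\PP[M\ge\ell(b)].
\end{equation}
\end{lemma}

\begin{theorem}\label{ruin}
The function $p$ is continuous and strictly decreasing on $(0,\infty)$, and
$p(b)\to0$ as $b\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{tail} it is enough to show that $M$ is finite, has no atoms and
charges every open interval of $(0,\infty)$. These properties depend only on the
null sets of the law of $Y$ on $C[0,T]$, so by (F3) we may replace $Y$ by $W$.
Finiteness is clear. There are no atoms because $\max_{t\le T}|W_t|$ equals
$\max_{t\le T}W_t$ or $\max_{t\le T}(-W_t)$, and both have the law of $|W_T|$.
Every interval is charged because Wiener measure charges every nonempty open
set of continuous paths starting at $0$.
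\end{proof}

Formula \eqref{tail} also describes the level in Theorem \ref{main}(ii): the
number $\ell(b^*)$ is the $(1-\varepsilon)$-quantile of $M$.

\section{Proof of the main results}

We first solve the problem for a fixed level. Write
\[
\LL^a\varphi=\tfrac12\sigma^2a^2\varphi''+(\lambda a-\delta)\varphi'-c\varphi.
\]
Derivatives of $g(x,b)$ are taken in $x$, and the second derivative at $x=b$ is
taken from the left.

\begin{theorem}\label{verification}
Let $x,b\ge0$ and $\bar b=\max\{b,b_0\}$. Then $V(x,b)=g(x,\bar b)$, and
$\pi_{\bar b}^*$ is the unique policy in $\Pi_b$ that attains this value.
\end{theorem}

\begin{proof}
Let $G=g(\cdot,\bar b)$. By Lemma \ref{hjb}(ii), $G(0)=0$ and $G'$ is positive,
bounded and Lipschitz. Also $G'=1$ on $[\bar b,\infty)$ and $G'>1$ on
$[b,\bar b)$, since the latter interval is empty unless $\bar b=b_0$, and $h'$
decreases strictly on $[0,b_0]$.

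Take $\pi=(a,L)\in\Pi_b$ and put
$\gamma_s=\int_0^1G'(R_s+\theta\,\Delta L_s)\,d\theta$. Thus $\gamma_s=G'(R_s)$
where $L$ is continuous, and $\gamma_s\Delta L_s=G(R_{s-})-G(R_s)$ at a jump.
Apply (F1) to $e^{-ct}G(R_t)$. The stochastic integral has a bounded integrand,
so
\begin{align*}
G(x)={}&\EE\big[e^{-c(t\wedge\tau)}G(R_{t\wedge\tau})\big]
+\EE\int_0^{t\wedge\tau}e^{-cs}(-\LL^{a_s}G)(R_s)\,ds\\
&+\EE\int_{[0,t\wedge\tau]}e^{-cs}\gamma_s\,dL_s.
\end{align*}
All three integrands are nonnegative, the second by Lemma \ref{hjb}(iii). Since
$G(0)=0$ and $\EE R_{t\wedge\tau}\le x+\mu t$, the first term is at most
$e^{-ct}\|G'\|_\infty(x+\mu t)$. Letting $t\to\infty$ gives
\begin{equation}\label{loss}
\begin{aligned}
G(x)=J(x,\pi)&+\EE\int_0^{\tau}e^{-cs}(-\LL^{a_s}G)(R_s)\,ds\\
&+\EE\int_{[0,\tau]}e^{-cs}(\gamma_s-1)\,dL_s.
\end{aligned}
\end{equation}

By Lemma \ref{hjb}(iii), the first integral is nonnegative, and it vanishes
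exactly when $R_s\le\bar b$ and $a_s=A(R_s)$ for almost every $s<\tau$. In that
case $R_s\le\bar b$ for all $s$, by right continuity.

The measure $dL$ is carried by $\{s:R_s\ge b\}$. On this set $\gamma_s\ge1$,
with equality exactly when $R_s\ge\bar b$. So the second integral is
nonnegative, and it vanishes exactly when $dL$ is carried by
$\{s:R_s\ge\bar b\}$.

Hence $J(x,\pi)\le G(x)$, with equality if and only if $a=A(R)$ and $(R,L)$
solves \eqref{sde} at the level $\bar b$, that is, $\pi=\pi_{\bar b}^*$. This
policy belongs to $\Pi_{\bar b}\subset\Pi_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{verification}, a level $b\ge b_0$ lies in $\BB$ if and only if
$p(b)\le\varepsilon$. Also $V(x,b)$ is nonincreasing in $b$, because the sets
$\Pi_b$ decrease.

(i) Here $b_0\in\BB$, so $V(x,b_0)\le V(x)\le V(x,0)$. By Theorem
\ref{verification} both bounds equal $f(x)$ and are attained only by
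$\pi_{b_0}^*$.

(ii) Theorem \ref{ruin} gives a unique $b^*>b_0$ with $p(b^*)=\varepsilon$, and
shows that $\BB\cap[b_0,\infty)=[b^*,\infty)$. For $b<b_0$ the only optimal
policy in $\Pi_b$ is $\pi_{b_0}^*$. Under this policy a reserve started at $b_0$
must visit $b$ on its way to $0$, so the strong Markov property gives
\[
\PP[\tau_b^{\pi_{b_0}^*}\le T]\ge p(b_0)>\varepsilon.
\]
Thus $b\notin\BB$. Therefore $\BB=[b^*,\infty)$ and $V(x)=V(x,b^*)$, and Theorem
\ref{verification} gives the remaining assertions.

(iii) For $x>0$ we have $0<g(x,b^*)=V(x,b^*)\le V(x,b_0)=g(x,b_0)$.
\end{proof}

\section{Proof of the duality lemma}

\begin{proof}[Proof of Lemma \ref{duality}]
Let $(R,L)$ solve \eqref{sde} with $x=b$, and let $\tau$ be its time of
bankruptcy. Put $y=\ell(b)$ and $\eta=\inf\{t\ge0:|Y_t|=y\}$. The process
$Z=\ell(R)$ starts at $y$, stays in $[0,y]$ and first reaches $0$ at $\tau$. By
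(F1) and \eqref{beta},
\[
dZ_t=\beta(Z_t)\,dt+dW_t-\ell'(b)\,dL_t,\qquad t<\tau,
\]
where $L$ is continuous and grows only when $Z=y$.

Fix $q>0$. Let $u$ and $v$ solve on $[0,y]$ the linear initial value problems
\begin{align*}
\tfrac12u''+\beta u'&=qu,& u(y)&=1,& u'(y)&=0,\\
\tfrac12v''-\beta v'&=qv,& v(0)&=1,& v'(0)&=0.
\end{align*}
The solutions are $C^1$ with Lipschitz derivatives, and the equations hold
wherever $\beta$ is continuous. As $\beta$ is odd and $v'(0)=0$, the even
extension of $v$ to $[-y,y]$ has the same regularity and solves the same
equation.

By (F1) and $u'(y)=0$, the processes $e^{-qt}u(Z_t)$ stopped at $\tau$ and
$e^{-qt}v(Y_t)$ stopped at $\eta$ are bounded martingales starting at $1$.
Letting $t\to\infty$, with $e^{-\infty}=0$, we get
\begin{equation}\label{laplace}
u(0)\,\EE e^{-q\tau}=1=v(y)\,\EE e^{-q\eta}.
\end{equation}
On the other hand, almost everywhere on $[0,y]$,
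\[
(u'v'-2quv)'=(u''-2qu)v'+u'(v''-2qv)=-2\beta u'v'+2\beta u'v'=0.
\]
The Lipschitz function $u'v'-2quv$ is therefore constant. It equals $-2qu(0)$ at
$0$ and $-2qv(y)$ at $y$, so $u(0)=v(y)$. By \eqref{laplace}, $\tau$ and $\eta$
have the same Laplace transform and hence the same law. Finally,
$\{\eta\le T\}=\{M\ge y\}$.
\end{proof}

\section{Appendix}

The first lemma contains all that the proof needs about the HJB equation. The
second serves only to identify \eqref{Ah} and \eqref{g} with the formulas of
\cite{LY}.

\begin{LA}\label{hjb}
{\rm(i)} Equation \eqref{ode} has a unique solution on $[0,\infty)$. It is
strictly increasing and equals $\mu/c$ at exactly one point $b_0>0$. The function
$A$ is Lipschitz and piecewise $C^1$, and $0<A(0)\le A\le1$.

\noindent{\rm(ii)} We have $h\in C^2[0,\infty)$, $h(0)=0$ and $h'>0$, and
$h''(x)$ has the sign of $x-b_0$.

\noindent{\rm(iii)} For $b\ge b_0$, $x\ge0$ and $a\in[0,1]$ we have
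$\LL^ag(x,b)\le0$, with equality if and only if $x\le b$ and $a=A(x)$.
\end{LA}

\begin{proof}
(i) The fraction in \eqref{K} is a strictly concave quadratic in $1/a$. Its
unique maximizer is $a=\min\{1,2(\delta+c\rho)/\lambda\}$, so $K$ is locally
Lipschitz. The numerator is largest at $a=1$, so $K(\rho)$ has the sign of
$\mu-c\rho$. For large $\rho$ we have $K(\rho)=2(\mu-c\rho)/\sigma^2$.

Thus $1+\rho K(\rho)$ is at least $1$ on $[0,\mu/c]$ and has a first zero
$\rho_\infty>\mu/c$. The solution of the autonomous equation \eqref{ode}
therefore exists for all $x\ge0$ and increases strictly to $\rho_\infty$, with
a bounded continuous derivative. The claims about $b_0$ and $A$ follow, with
$A(0)>0$ because $\delta>0$.

(ii) By \eqref{ode} and \eqref{Ah}, $h'(x)=e^{-\int_0^xK(r(y))\,dy}$. Hence
$h=rh'$ and $h''=-K(r)h'$, and $-K(r(x))$ has the sign of $x-b_0$.

(iii) For $x\le b$, $g(x,b)$ is a positive multiple of $h(x)$, and
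\[
\LL^ah=h'\,\big[\lambda a-\delta-cr-\tfrac12\sigma^2a^2K(r)\big].
\]
The bracket is negative for $a=0$. For $a>0$, by \eqref{K}, it is at most $0$
and vanishes only at the maximizer $a=A(x)$. For $x>b$ we have
$g(x,b)=r(b)+x-b>\mu/c$, so $\LL^ag(x,b)\le\mu-cg(x,b)<0$.
\end{proof}

\begin{LA}\label{explicit}
Let $b\ge b_0$, and let $\zeta_1>0>\zeta_2$ be the roots of
$\frac12\sigma^2\zeta^2+\mu\zeta-c=0$. For $x\ge b$ we have $g(x,b)=g(b,b)+x-b$.

\noindent{\rm(i)} If $\lambda\ge2\mu$, then $A\equiv1$,
\[
g(x,b)=\frac{e^{\zeta_1x}-e^{\zeta_2x}}
{\zeta_1e^{\zeta_1b}-\zeta_2e^{\zeta_2b}}\quad(x\le b),\qquad
b_0=\frac{2\ln|\zeta_2/\zeta_1|}{\zeta_1-\zeta_2}.
\]

\noindent{\rm(ii)} If $\mu<\lambda<2\mu$, put $k=\lambda/\sigma^2$,
$\alpha=\lambda^2/(2\sigma^2)$, $\kappa=1+c/\alpha$ and $m=\min\{x:A(x)=1\}$.
Then $0<m<b_0$, $A=1$ on $[m,\infty)$, and
\begin{align*}
g(x,b)&=\int_0^xX^{-1}(y)\,dy,\quad A(x)=-kX^{-1}(x)X'(X^{-1}(x))
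&&(x\le m),\\
g(x,b)&=\frac{C_1}{\zeta_1}e^{\zeta_1(x-m)}+\frac{C_2}{\zeta_2}e^{\zeta_2(x-m)}
&&(m\le x\le b),
\end{align*}
where
\begin{gather*}
X(z)=C_3z^{-\kappa}+C_4-\frac{\delta}{\alpha+c}\ln z,\qquad m=X(z_1),\\
z_1=\frac{\zeta_1-\zeta_2}
{(-\zeta_2-k)e^{\zeta_1(b-m)}+(\zeta_1+k)e^{\zeta_2(b-m)}},\\
C_1=z_1\frac{-\zeta_2-k}{\zeta_1-\zeta_2},\qquad
C_2=z_1\frac{\zeta_1+k}{\zeta_1-\zeta_2},\qquad
C_3=z_1^{\kappa}\,\frac{\lambda c+\alpha(2\mu-\lambda)}{2(\alpha+c)^2},\\
C_4=-\frac{\delta c}{(\alpha+c)^2}
+\frac{\delta\alpha}{(\alpha+c)^2}\ln\frac{C_3(\alpha+c)^2}{\delta c}.
\end{gather*}
The number $z_1$ cancels from $X(z_1)$, so these relations determine first $m$
and then the other constants. Moreover,
\[
b_0=m+\frac{1}{\zeta_1-\zeta_2}
\ln\frac{\zeta_2(\zeta_1+k)}{\zeta_1(\zeta_2+k)}.
\]
\end{LA}

\begin{proof}
Write $g=g(\cdot,b)$. By \eqref{Ah}, $A(x)=1$ if and only if
$cr(x)\ge\mu-\lambda/2$. So $A=1$ exactly on a half-line $[m,\infty)$, where
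$m<b_0$, and $m=0$ if and only if $\lambda\ge2\mu$. On $[m,b]$ we have
$\LL^1g=0$, so $g$ is a linear combination of $e^{\zeta_1x}$ and $e^{\zeta_2x}$
there. In case (i) the conditions $g(0)=0$ and $g'(b)=1$ fix the coefficients.

In case (ii), on $[0,m]$ we have $A=2(\delta+cr)/\lambda$ and $K(r)=k/A$. Put
$z_1=g'(m)$. Then $g''(m)=-kz_1$, which gives $C_1$ and $C_2$, and $g'(b)=1$
gives $z_1$. On $(0,m)$, equation \eqref{ode} becomes
$A'=(\kappa A-2\delta/\lambda)K(r)$. The variable $z=g'(x)$ satisfies
$dz/dx=-K(r)z<0$, so
\[
z\frac{dA}{dz}=\frac{2\delta}{\lambda}-\kappa A,\qquad
z\frac{dx}{dz}=-\frac{A}{k}.
\]
Integration gives $A/k=\kappa C_3z^{-\kappa}+\delta/(\alpha+c)$ and $x=X(z)$,
for some constants $C_3$ and $C_4$. The condition $A=1$ at $z=z_1$ gives $C_3$.
At $x=0$ we have $A=2\delta/\lambda$, that is,
$C_3z^{-\kappa}=\delta c/(\alpha+c)^2$, and this gives $C_4$.

In both cases the formula for $b_0$ is the solution of $h''(b_0)=0$.
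\end{proof}

\end{document}
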